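# The Privacy-Utility Trade-off with Limited Access to the Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes $n$ samples of useful data and discloses information about them while protecting $n$ correlated private samples. The private data is usually taken to be either hidden or observable. Here the agent pays for each private sample that it reads or measures, and it may proceed adaptively. A single-letter formula for the optimal utility rate is derived for every finite source, every average budget of at least one sample, and every positive exponent of the mutual information leakage, including exactly zero leakage. At zero leakage, the formula also holds under any worst-case budget that grows faster than $\log n$. The logarithm is necessary: for an invertible leakage matrix, reading $k$ samples yields at most $2^{O(k)}\log n$ bits. One-shot bounds with a doubly logarithmic gap are also obtained. Finally, if the agent instead receives a zero-rate message about the private data, the optimal utility rate for a source with full support is an optimal transport cost.

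## I. Introduction

Throughout, the random variable (RV) $X$ is private, the correlated RV $Y$ is useful, and $U$ is what an agent discloses to a user. Utility is measured by $I(Y;U)$ and leakage by $I(X;U)$. The largest utility at leakage at most $\epsilon$ is written $g_\epsilon(P_{XY})$ when the agent observes only $Y$, and $h_\epsilon(P_{XY})$ when it observes $X$ as well. Often neither description fits. The agent holds $n$ records, and it can obtain the private attribute, or a noisy proxy, for some of them at a cost. We ask how much utility a given amount of such access buys.

Both extreme cases have been studied at length. The hidden case is the privacy funnel of [2]. In [3], $g_0$ is computed by a linear program and shown to vanish exactly when the leakage matrix $P_{X|Y}$ has linearly independent columns. In [4], mechanisms with a general observation of the data are formulated, and the hidden and observable cases are compared. In [5], $h_0$ is bounded by means of functional representations. The Strong Functional Representation Lemma [6] gives $h_0\ge H(Y|X)-\log(I(X;Y)+1)-4$, which is sharpened in [7], [8]. In [9], the sources with $h_0=H(Y|X)$ are characterized.

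If the leakage may grow linearly in $n$, the two cases have the same utility to first order, because random binning of $Y^n$ does not require $X^n$; see [10, Sec. IV] for the asymptotic region. Access therefore matters at first order only for small leakage. In [11], the leakage exponent of the related problem of privacy amplification is determined above a critical rate, and the bounds are shown not to be tight in general below it.

Our starting point is [1], together with its extension [12]. There it is shown that $g_\epsilon\le h_\epsilon\le H(Y|X)+\epsilon$ and that, for $\epsilon<I(X;Y)$, the first inequality is tight exactly when the second is. This tells us when access to $X$ is worthless. It does not tell us what access is worth otherwise, or how much of it is needed. The difference can be extreme: for $n$ samples of a binary symmetric source, $g_0=0$ while $h_0=nH(Y|X)-O(\log n)$.

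In the present work, we determine the trade-off between these two cases.

- Theorem 2 gives the optimal utility rate in single-letter form, as a function of the average budget and the leakage exponent. It allows adaptive and noisy measurements, and it has no critical rate.
- Theorem 3 shows that, under perfect privacy, the same formula holds for a worst-case budget that grows faster than $\log n$. Theorem 4 shows that the order $\log n$ is the true threshold for linear utility when the leakage matrix is invertible and has positive entries.
- Theorem 1 gives one-shot bounds for any agent that sees $X$ with positive probability. Theorem 5 treats an agent that receives a short message from the owner of $X^n$.

For instance, consider the binary symmetric source with crossover probability $1/4$ under perfect privacy. The optimal utility per record is $0$ with no access. It is $0.415$ bits if $(\log n)^2$ private samples may be read, $0.529$ bits if a tenth of them may be read, and $0.811$ bits if all may be read.

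Several ingredients come from earlier work. The value without side information, $\mathbb E\log(1/\max_xP(Y|x))$, is $H(Y)$ minus the order-$\infty$ resolvability expression of Yu and Tan [13], and differences of divergences like (6) below also appear there. Completing a dominated approximation to an exact distribution is a device from exact common information [14], [15], and a transport cost also arises in [15]. Side information acquired at a cost is modeled as in [16]. The optimality condition in Lemma 1 is that of log-optimal portfolios [17, Ch. 16]. The transport arguments in Theorems 4 and 5 follow [18], [19].

## II. System Model and Problem Formulation

All alphabets are finite and logarithms are to base 2. We write $\log^+t=\max\{\log t,0\}$, and $h(\cdot)$ is the binary entropy. The records $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. according to $P_{XY}$, whose marginals are positive.

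The agent observes $Y^n$ and has a finite set $\mathcal A$ of *probes*. Applying probe $a$ to record $i$ costs $c(a)\ge0$ and returns an answer $W_i$ drawn from $P_{W|XYA}(\cdot|X_i,Y_i,a)$. We assume that some probe has cost zero, and that one probe, the *read*, has cost one and returns $X_i$.

The agent applies one probe $A_i$ to each record, in an order of its choice. Every decision may depend on $Y^n$, on private randomness, and on the earlier answers. We put $Z_i=(A_i,W_i)$. Finally the agent discloses $U$, and the user sees nothing else. The design problems under an average budget and a worst-case budget are
$$
f_\epsilon(n,k)=\sup\Big\{I(Y^n;U):\ I(X^n;U)\le\epsilon,\ \ \mathbb E\sum_ic(A_i)\le k\Big\},\tag{1}
$$
$$
f^*(n,k)=\sup\Big\{I(Y^n;U):\ I(X^n;U)=0,\ \ \sum_ic(A_i)\le k\ \text{a.s.}\Big\}.\tag{2}
$$

**Remark 1.** In the *basic model*, the only probes are the read and a free probe that returns nothing. Then $f_\epsilon(n,0)=g_\epsilon(P_{XY}^n)$ and $f_\epsilon(n,n)=h_\epsilon(P_{XY}^n)$.

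**Remark 2.** Let $T$ consist of $Y^n$, $Z^n$ and the private randomness, so that $U$ is a function of $T$. The decisions depend on $X^n$ only through the answers. By Bayes' rule,
$$
P(x^n|T)=\prod_iP_{X|YZ}(x_i|Y_i,Z_i),\tag{3}
$$
where $P_{X|YZ}(x|y,(a,w))\propto P_{X|Y}(x|y)P_{W|XYA}(w|x,y,a)$ does not depend on the strategy.

## III. Main Results

We first define the quantity that governs the trade-off. Let $P$ be the law of any triple $(X,Y,Z)$. For $Q\ll P$ and $0<E\le\infty$, put
$$
G(Q)=\mathbb E_Q\log\frac1{P_{Y|X}(Y|X)}+D(Q_{Z|XY}\|P_{Z|XY}|Q_{XY}),\tag{4}
$$
$$
F_E(P)=\min\{G(Q):\ Q\ll P,\ Q_{YZ}=P_{YZ},\ D(Q\|P)\le E\},\tag{5}
$$
and write $F=F_\infty$. The function $G$ is continuous, and $0\le F_E(P)\le G(P)=H(Y|X)$. When $Q_Y=P_Y$, the chain rule gives
$$
H(Y)-G(Q)=D(Q_{XY}\|P_XP_Y)-D(Q\|P).\tag{6}
$$
If $Z=X$, then $F=H(Y|X)$. If $Z$ is constant, then $F=\mathbb E\log(1/\max_xP(Y|x))$.

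Let $\mathcal R$ be the set of functions $r\ge0$ with $\sum_xP_X(x)r(x,y)=1$ for every $y$. Call a function $\phi\ge0$ *admissible* if $\sum_zP(y,z|x)\phi(y,z)\le1$ for every $(x,y)$. Products of admissible functions are admissible for the product source.

**Lemma 1.** *We have*
$$
F(P)=H(Y)-\max_{r\in\mathcal R}\ \mathbb E\log\mathbb E[r(X,Y)|Y,Z].\tag{7}
$$
*Moreover, some admissible $\phi$, positive on the support of $P_{YZ}$, satisfies $\mathbb E\log\phi(Y,Z)=F(P)$.*

*Proof.* If $Q_Y=P_Y$, then $D(Q_{XY}\|P_XP_Y)=\max_{r\in\mathcal R}\mathbb E_Q\log r$, attained at $r=Q_{X|Y}/P_X$. For fixed $r$, the Gibbs variational principle shows that the maximum of $\mathbb E_Q\log r-D(Q\|P)$ subject to $Q_{YZ}=P_{YZ}$ is $\mathbb E\log\mathbb E[r|Y,Z]$. Together with (6), this proves (7).

Let $r$ be a maximizer and put $\bar r(y,z)=\mathbb E[r|Y=y,Z=z]$, which is positive on the support. Fix $(x,y)$ and move $r(\cdot,y)$ toward $\mathbf 1\{\cdot=x\}/P_X(x)$. The directional derivative is nonpositive, which reads
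$$
\sum_z\frac{P(y,z|x)}{\bar r(y,z)}\le P_Y(y).
$$
Thus $\phi=1/(P_Y(y)\bar r(y,z))$, extended by zero off the support, has the required properties. ∎

The next lemma is the source of our single-letter upper bounds.

**Lemma 2.** *For any RVs $(X,Y,U)$ and any $r\in\mathcal R$, let $\mathcal E=\{(x,u):P(x,u)>2P(x)P(u)\}$. Then $P(\mathcal E)\le4I(X;U)$ and*
$$
\mathbb E\big[P_{Y|U}(Y|U)\,r(X,Y)\,\mathbf 1\{(X,U)\notin\mathcal E\}\big]\le2.\tag{8}
$$
*If $X$ and $U$ are independent, then $\mathcal E$ is empty and (8) holds with $1$ in place of $2$.*

*Proof.* Outside $\mathcal E$ we have $P(x,y,u)\le2P(x)P(u)$. The left side of (8) is therefore at most
$$
2\sum_{u,y}P(u)P(y|u)\sum_xP(x)r(x,y)=2.
$$
Under independence the factor $2$ is not needed.

Next, with $t=P(x,u)/(P(x)P(u))$, we have $I(X;U)\ln2=\sum P(x)P(u)(t\ln t-t+1)$. The bracket is nonnegative, and for $t\ge2$ it is at least $(\ln2-\tfrac12)t\ge(\ln2)t/4$. This gives the bound on $P(\mathcal E)$. ∎

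We now construct a mechanism. It discloses a prefix of a hash of $Y$ and conceals the length of the prefix. With a small probability it looks at $X$ instead and cancels the remaining bias.

**Lemma 3.** *Let $\ell=\log(4|\mathcal X||\mathcal Y|)$, $d=\lceil\log|\mathcal Y|\rceil$ and $0<\delta<1$. Let $\phi\ge0$ and a set $\mathcal G$ of triples satisfy*
$$
\sum_{z:(x,y,z)\in\mathcal G}P(y,z|x)\phi(y,z)\le1\quad\text{for all }(x,y),\tag{9}
$$
*and put $\beta=1-P(\mathcal G)$. There is a mechanism with output $U\in\{0,1\}^d$ and two modes, selected independently of $(X,Y)$. The regular mode has probability $1-\delta$ and uses only $(Y,Z)$. The audit mode has probability $\delta$ and uses only $X$. The mechanism satisfies $I(X;U)\le d\beta$ and*
$$
I(Y;U)\ge(1-\delta)\,\mathbb E[\mathbf 1_{\mathcal G}\log^+\phi]-2\log(\ell/\delta)-4-d\beta.\tag{10}
$$
*If $\beta=0$, then $U$ is uniform and independent of $X$.*

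*Proof.* Put $\tau=\delta^2/(3\ell)$ and
$$
\Lambda(y,z)=\min\{d,\lfloor\log^+(\tau\phi(y,z))\rfloor\}.
$$
Given a map $\eta:\mathcal Y\to\{0,1\}^d$, the regular mode outputs the first $\Lambda(Y,Z)$ bits of $\eta(Y)$, followed by fresh uniform bits. Let $p(u|x)$ be $2^d$ times the probability, given $X=x$ and the regular mode, that the output is $u$ and the triple lies in $\mathcal G$. That is,
$$
p(u|x)=\sum_y\ \sum_{z:(x,y,z)\in\mathcal G}P(y,z|x)\,2^{\Lambda(y,z)}\,\mathbf 1\{u\text{ and }\eta(y)\text{ share their first }\Lambda(y,z)\text{ bits}\}.
$$

Choose the values $\eta(y)$ independently and uniformly, and let $\beta(x)=P(\mathcal G^c|x)$. The mean of $p(u|x)$ is $1-\beta(x)$. Terms with $\Lambda=0$ are constant. The other terms have $2^\Lambda\le\tau\phi$, so by (9) their sum for each $y$ lies in $[0,\tau]$. These sums are independent and have total mean at most one, hence total variance at most $\tau$. Bernstein's inequality gives
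$$
\Pr\{p(u|x)>1-\beta(x)+\delta\}\le\exp\Big(-\frac{\delta^2}{2\tau+2\tau\delta/3}\Big)\le e^{-\ell}.
$$
There are fewer than $e^\ell$ pairs $(x,u)$. We can therefore fix $\eta$ such that $p(u|x)\le1-\beta(x)+\delta$ for all of them.

Put $s(x)=(1-\delta)(1-\beta(x))+\delta$. In the audit mode, output $u$ with probability
$$
\frac{s(x)-(1-\delta)p(u|x)}{\delta\,2^d}.
$$
These numbers are nonnegative and sum to one. The combined mechanism satisfies
$$
P(u|x)\ge2^{-d}s(x)\ge2^{-d}(1-\beta(x)).
$$
By concavity of entropy, $H(U)\ge H(U|X)\ge d(1-\beta)$. This proves the claims about privacy and uniformity.

For the utility, let $\Lambda'=\Lambda$ in the regular mode and $\Lambda'=0$ otherwise. Given $(Y,\Lambda')$, the output has at most $2^{d-\Lambda'}$ possible values. Since $d+1\le\ell$,
$$
H(U|Y)\le\log\ell+d-\mathbb E\Lambda'.\tag{11}
$$
Summing (9) gives $\mathbb E[\mathbf 1_{\mathcal G}\phi]\le|\mathcal Y|\le2^d$. Also,
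$$
\Lambda\ge\log^+(\tau\phi)-\log^+(\tau\phi2^{-d})-1,
$$
and $\log^+t\le t$. Therefore
$$
\mathbb E\Lambda\ge\mathbb E[\mathbf 1_{\mathcal G}\log^+\phi]-\log\frac1\tau-2\ge\mathbb E[\mathbf 1_{\mathcal G}\log^+\phi]-\log\frac{\ell}{\delta^2}-4.\tag{12}
$$
Combining (11), (12) and $\mathbb E\Lambda'=(1-\delta)\mathbb E\Lambda$ proves (10). ∎

Independent uses of this mechanism could all be audited, which would violate a worst-case budget. The next lemma shows that one audit is enough.

**Lemma 4.** *Consider a two-mode mechanism whose output is uniform and independent of $X$. Apply it successively to $N$ independent copies of the source. After the first audited copy, output fresh uniform strings for all remaining copies. Then $U^N$ is uniform and independent of $X^N$. For the mechanism of Lemma 3 with an admissible $\phi$ and $\beta=0$,*
$$
I(Y^N;U^N)\ge N\big[(1-N\delta)\,\mathbb E\log^+\phi-2\log(\ell/\delta)-4\big].\tag{13}
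$$

*Proof.* Fix $X^N=x^N$. We show by backward induction on $j$ that $(U_j,\dots,U_N)$ is uniform, conditionally on any history of the first $j-1$ copies that contains no audit.

Under this conditioning, $U_j$ is uniform by assumption. Now condition also on the mode and the output of copy $j$. If the mode is regular, the later outputs are uniform by the induction hypothesis. If it is an audit, they are uniform by construction. Thus they are uniform and independent of $U_j$, which completes the induction.

Copy $j$ is processed in the regular mode with probability $(1-\delta)^j\ge1-N\delta$, independently of its data. Let $\Lambda'$ be zero whenever it is not. Then (11) holds for each copy. Using (12), $H(U^N)=Nd$ and $H(U^N|Y^N)\le\sum_jH(U_j|Y_j)$, we obtain (13). ∎

The first theorem concerns a single triple $(X,Y,Z)$, where $Z$ is whatever the agent observes besides $Y$.

**Theorem 1.** *If $X-(Y,Z)-U$ and $I(X;U)=0$, then $I(Y;U)\le F(P_{XYZ})$.*

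*Suppose further that $Z$ contains a flag that is independent of $(X,Y)$ and equals one with probability $\alpha>0$, and that $Z$ reveals $X$ whenever the flag equals one. Then some such $U$ satisfies*
$$
I(Y;U)\ge F(P_{XYZ})-2\log(\ell^2/\alpha)-6,\qquad\ell=\log(4|\mathcal X||\mathcal Y|).
$$

*Proof.* For $r\in\mathcal R$, Jensen's inequality, the Markov chain and Lemma 2 give
$$
\mathbb E\log\mathbb E[r|Y,Z]-H(Y|U)\le\log\mathbb E[P_{Y|U}(Y|U)\,r(X,Y)]\le0.
$$
The upper bound now follows from (7).

For the lower bound, enter the audit mode with probability $1/\ell$ whenever the flag equals one. Then $\delta=\alpha/\ell\le1/2$. Let $P'$ be the law of the triple given the regular mode. It satisfies $P'_{XY}=P_{XY}$ and
$$
(1-1/\ell)P\le(1-\delta)P'\le P.
$$
If $\phi$ is given by Lemma 1, then $\phi/2$ is admissible for $P'$. Since $F\le\ell$,
$$
(1-\delta)\,\mathbb E_{P'}\log^+(\phi/2)\ge(1-1/\ell)(F-1)\ge F-2.
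$$
Apply Lemma 3 to $P'$ and $\phi/2$, with $\mathcal G$ the set of all triples. ∎

**Remark 3.** For $Z=X$, the upper bound is $h_0\le H(Y|X)$, and the lower bounds of [6]–[8] have a smaller gap. Theorem 1 gives a comparable statement for partial observations, to which those bounds do not apply.

We return to the model of Section II. A *policy* is a kernel $\pi=P_{A|Y}$. It determines a law $P^\pi$ of $(X,Y,Z)$, where $Z=(A,W)$, and a cost $c(\pi)=\mathbb Ec(A)$. Define
$$
C_E(\alpha)=\sup\Big\{\sum_j\lambda_jF_E(P^{\pi_j}):\ \sum_j\lambda_jc(\pi_j)\le\alpha\Big\},\tag{14}
$$
where the supremum is over finite convex combinations of policies. This function is concave and nondecreasing in $\alpha$.

**Theorem 2.** *Let $0<E\le\infty$, $k_n\ge1$ and $k_n/n\to\alpha\in[0,\infty)$. With $\epsilon_n=2^{-nE}$, understood as $0$ when $E=\infty$,*
$$
\lim_{n\to\infty}\frac1nf_{\epsilon_n}(n,k_n)=C_E(\alpha).
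$$

*Proof.* **Achievability.** Fix a policy $\pi$ and $\gamma>0$. We apply Lemma 3 to the whole block with $\delta=1/n$. The regular mode draws the probes independently from $\pi$, and the audit mode reads every record. The expected cost is at most $nc(\pi)+1$.

Let $F^\gamma$ be the minimum of $G(Q)$ over all $Q\ll P^\pi$ with
$$
\|Q_{YZ}-P^\pi_{YZ}\|_\infty\le\gamma,\qquad D(Q\|P^\pi)\le E+\gamma.
$$
By compactness and continuity, $F^\gamma\to F_E(P^\pi)$ as $\gamma\downarrow0$.

Let $\mathcal G$ consist of the triples of sequences whose joint type $Q$ satisfies $D(Q\|P^\pi)\le E+\gamma$. Let $\phi=2^{n(F^\gamma-\gamma)}$ when the type of $(y^n,z^n)$ is within $\gamma$ of $P^\pi_{YZ}$ in the maximum norm, and let $\phi=0$ otherwise.

We use the standard bounds for types [20, Ch. 2]. For fixed $(x^n,y^n)$, the sum of $P(y^n,z^n|x^n)$ over all $z^n$ giving joint type $Q$ is at most $2^{-nG(Q)}$. There are polynomially many types, so (9) holds for large $n$. Also, $\beta\le\mathrm{poly}(n)2^{-n(E+\gamma)}$, and $\beta=0$ if $E=\infty$. Since $d,\ell=O(n)$, Lemma 3 gives leakage at most $\epsilon_n$ for large $n$, and utility at least $n(F^\gamma-\gamma)-o(n)$.

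To achieve a convex combination of policies, choose $j$ with probability $\lambda_j$ and disclose it. Cost, leakage and utility then all average. If $\alpha=0$, the expected cost is at most $1\le k_n$. If $\alpha>0$, we achieve $C_E(\alpha')$ for every $\alpha'<\alpha$, and concavity gives $C_E(\alpha')\to C_E(\alpha)$.

**Converse.** Fix $\gamma>0$ and any sequence of feasible mechanisms. Write $\langle\nu,\xi\rangle$ for the mean of a function $\xi$ under $\nu$. Only pairs $(y,z)$ that can occur under some policy are considered.

*Step 1: a finite family of changes of measure.* For each policy $\pi$, mix a minimizer in (5) with a small amount of $P^\pi$. This gives a law $Q$ with the same support as $P^\pi$, with $Q_{YZ}=P^\pi_{YZ}$, and with
$$
D(Q\|P^\pi)<E,\qquad G(Q)<F_E(P^\pi)+\gamma.
$$
Choose a finite $E'$ with $D(Q\|P^\pi)<E'<E$. Put $r=Q_{X|Y}/P_X\in\mathcal R$ and $q=Q_{X|YZ}$. At pairs that do not occur under $\pi$, set $q=P_{X|YZ}$. Define the finite functions
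$$
\xi(y,z)=D\big(q(\cdot|y,z)\|P_{X|YZ}(\cdot|y,z)\big),\qquad\zeta(y,z)=\sum_xq(x|y,z)\log r(x,y).
$$
Let $O_\pi$ be the open set of laws $\nu$ of $(Y,Z)$ satisfying
$$
\langle\nu,\xi\rangle<E',\qquad\langle\nu,\zeta-\xi\rangle>H(Y)-F_E(P^\pi)-\gamma,\qquad\langle\nu,c\rangle>c(\pi)-\gamma.\tag{15}
$$
By (6), it contains $P^\pi_{YZ}$. Finitely many such sets $O_{\pi_j}$ cover the compact set of all laws $P^\pi_{YZ}$, and hence cover a neighborhood of it. We index their associated objects by $j$.

Let $\nu$ now be the type of $(Y^n,Z^n)$. For each $(y,a,w)$, the sum
$$
\sum_i\mathbf 1\{Y_i=y,A_i=a\}\big(\mathbf 1\{W_i=w\}-P(w|y,a)\big),
$$
taken in the order of probing, is a martingale with increments bounded by one. Also, the type of $Y^n$ tends to $P_Y$. Thus $\nu-P^{\hat\pi}_{YZ}\to0$ in probability, where $\hat\pi$ is the conditional type of $A^n$ given $Y^n$. Consequently, with probability $1-o(1)$, we have $\nu\in O_{\pi_J}$ for an index $J$ determined by $T$.

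*Step 2: the posterior probability of $Y^n$.* Define $\mathcal E$ as in Lemma 2 for $(X^n,U)$, and put $r_j^n=\prod_ir_j(X_i,Y_i)$. By Lemma 2 and Markov's inequality, there is an event $\Omega_n$, determined by $T$ and of probability $1-o(1)$, on which $J$ exists and
$$
P(\mathcal E|T)\le4n\epsilon_n,\qquad P_{Y^n|U}(Y^n|U)\ \mathbb E[r_j^n\mathbf 1_{\mathcal E^c}|T]\le n\quad\text{for every }j.\tag{16}
$$

Fix an outcome of $T$ in $\Omega_n$, and let $\tilde q(x^n)=\prod_iq_J(x_i|Y_i,Z_i)$. Let $\mathcal T$ be the set of $x^n$ in the support of $\tilde q$ with
$$
\log r_J^n\ge n\langle\nu,\zeta_J\rangle-n^{2/3},\qquad\log\frac{\tilde q(x^n)}{P(x^n|T)}\le n\langle\nu,\xi_J\rangle+n^{2/3}.
$$
By (3), under $\tilde q$ both left sides are sums of independent, uniformly bounded terms. Chebyshev's inequality gives $\tilde q(\mathcal T)\ge3/4$ for large $n$.

By (15) and (16), the points $x^n\in\mathcal T$ with $(x^n,U)\in\mathcal E$ have $\tilde q$-probability at most
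$$
2^{nE'_J+n^{2/3}}\cdot4n\epsilon_n\le\tfrac14
$$
for large $n$. Summing over the remaining points of $\mathcal T$ gives
$$
\mathbb E[r_J^n\mathbf 1_{\mathcal E^c}|T]\ge\tfrac12\,2^{\,n\langle\nu,\zeta_J-\xi_J\rangle-2n^{2/3}}.
$$
Together with (15) and (16), this shows that on $\Omega_n$, for large $n$,
$$
\frac1n\log\frac1{P_{Y^n|U}(Y^n|U)}\ge H(Y)-F_E(P^{\pi_J})-2\gamma.\tag{17}
$$

*Step 3: averaging.* The cost of the mechanism is $n\langle\nu,c\rangle$. By (15),
$$
\mathbb E[c(\pi_J)|\Omega_n]\le\gamma+\frac{k_n}{nP(\Omega_n)}\le\alpha+2\gamma
$$
for large $n$. The left side of (17) is nonnegative outside $\Omega_n$ as well. Taking expectations and using (14), we obtain
$$
\limsup_n\frac1nI(Y^n;U)\le C_E(\alpha+2\gamma)+2\gamma.
$$

It remains to show that $C_E$ is right-continuous, including at zero. If $\pi'$ is close to $\pi$, then $P^{\pi'}_{YZ}\in O_\pi$. The law $Q'=P^{\pi'}_{YZ}\,q$ is then feasible in (5) for $P^{\pi'}$. By (6) and the inequality $D(Q'_{XY}\|P_XP_Y)\ge\mathbb E_{Q'}\log r$, it satisfies $G(Q')<F_E(P^\pi)+\gamma$.

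Hence $F_E(P^\pi)$ is upper semicontinuous in $\pi$. The set $\{(c(\pi),t):0\le t\le F_E(P^\pi)\}$ is therefore compact, and so is its convex hull. This gives right-continuity, and we let $\gamma\downarrow0$. ∎

**Remark 4.** As $E\downarrow0$, the constraint in (5) forces $Q\to P$, so $C_E(\alpha)\to H(Y|X)$ for every $\alpha$. The upper bound of [1] thus describes the limit in which access has no first-order value.

### Special case: $\epsilon=0$ (perfect privacy)

Write $C=C_\infty$. For each fixed positive $r$, the expectation in (7) is linear in $\pi$. Hence $F(P^\pi)$ is concave in $\pi$, and
$$
C(\alpha)=\max_{c(\pi)\le\alpha}F(P^\pi).
$$
In the basic model, let $\pi(y)$ be the probability of reading a record with $Y_i=y$. Then
$$
C(\alpha)=H(Y)-\min_{\mathbb E\pi(Y)\le\alpha}\ \max_{r\in\mathcal R}\ \mathbb E\Big[\pi(Y)\log r(X,Y)+(1-\pi(Y))\log\mathbb E[r(X,Y)|Y]\Big].\tag{18}
$$
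In particular, $C(0)=\mathbb E\log(1/\max_xP(Y|x))$ and $C(1)=H(Y|X)$.

In the next theorem the budget may never be exceeded.

**Theorem 3.** *For any set of probes as in Section II, if $k_n/n\to\alpha\in[0,\infty)$ and $k_n/\log n\to\infty$, then*
$$
\lim_{n\to\infty}\frac1nf^*(n,k_n)=C(\alpha).
$$

*Proof.* The converse follows from $f^*\le f_0$ and Theorem 2.

For achievability, if $\alpha>0$, take any policy $\pi$ and number $\alpha'$ with $c(\pi)<\alpha'<\alpha$. If $\alpha=0$, take $c(\pi)=\alpha'=0$. By concavity of $C$, it suffices to achieve $F(P^\pi)$.

Split the records into $N=\lfloor n/m\rfloor$ blocks of length $m=\lfloor\min\{k_n,\sqrt n\}\rfloor$. Let $\phi$ be given by Lemma 1 for $P^\pi$, and on a block use
$$
\phi_m=\mathbf 1\Big\{\sum_{i=1}^mc(A_i)\le m\alpha'\Big\}\prod_{i=1}^m\phi(Y_i,Z_i).
$$
This function is admissible. The indicator equals one with probability tending to one, and $\log\phi$ is bounded on the support. Thus $\mathbb E\log^+\phi_m\ge mF(P^\pi)-o(m)$.

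Apply Lemma 4 with $\delta=n^{-2}$. In a regular block, the agent draws all $m$ probes from $\pi$ before applying them. If their cost exceeds $m\alpha'$, then $\Lambda=0$ and no answers are needed, so it applies the free probe instead. It also applies the free probe after the audit and to any leftover records.

At most one block is audited, so the cost is at most $n\alpha'+m\le k_n$ for large $n$. By (13), the utility is at least
$$
N\big[mF(P^\pi)-o(m)-O(\log n)\big]=nF(P^\pi)-o(n).\qquad∎
$$

The same method covers an agent that has no control over its observations, as in [4].

**Corollary 1.** *Suppose that each $Z_i$ independently reveals $X_i$ with probability $\alpha>0$, and otherwise shows a proxy drawn from a fixed channel $P_{W|XY}$. The agent knows which case has occurred. Then*
$$
\lim_{n\to\infty}\frac1n\sup\{I(Y^n;U):\ X^n-(Y^n,Z^n)-U,\ \ I(X^n;U)=0\}=F(P_{XYZ}).
$$

*Proof.* The converse follows from Theorem 1 by using product functions $r$ in (7).

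For achievability, regard the proxy as the free probe. Use the mechanism of Theorem 3 with the policy that reads with probability $\alpha_0<\alpha$, regardless of $y$. By concavity, its utility rate is at least $(\alpha_0/\alpha)F(P_{XYZ})$. Its read set $S$ depends only on its coins, and we can arrange that $|S|\le\alpha_1n$ for some $\alpha_1<\alpha$.

Let $S'$ be the set of revealed records. If $|S'|<\alpha_1n$, disclose a constant. This event has vanishing probability and is independent of $(X^n,Y^n)$. Otherwise, toss the coins and draw a permutation $\sigma$ uniformly among those with $\sigma(S)\subseteq S'$. Given its size, $S'$ is uniform, so by symmetry $\sigma$ is uniform and independent of the coins and of $(X^n,Y^n)$.

Run the mechanism on the permuted records. When it needs a proxy for a revealed record, the agent generates one from $(X_i,Y_i)$. Disclose $\sigma$ together with the output. Given $\sigma$, this is exactly the mechanism of Theorem 3, so it has the same utility and zero leakage. Finally let $\alpha_0\uparrow\alpha$. ∎

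Call a letter $y$ *singular* if $P(y|x)$ takes the same value for all $x$ at which it is positive. Singular channels also govern the exact question studied in [9]. The next corollary gives the amount of access needed to match the observable case to first order.

**Corollary 2.** *In the basic model, $C(\alpha)=H(Y|X)$ if and only if $\alpha\ge\Pr\{Y\text{ is not singular}\}$.*

*Proof.* Substitute $r=P_{X|Y}/P_X$ in (18). The expectation becomes
$$
I(X;Y)+\mathbb E\big[(1-\pi(Y))\big(\log\mathbb E[r|Y]-\mathbb E[\log r|Y]\big)\big].
$$
The Jensen gap is positive at every nonsingular letter. Thus $C(\alpha)=H(Y|X)$ requires $\pi(y)=1$ at those letters.

Conversely, read exactly at the nonsingular letters. The maximization in (18) separates over $y$. At a nonsingular letter its value is $D(P_{X|Y=y}\|P_X)$. At a singular letter it is $\log\max_xP(x|y)/P(x)$, which equals the same divergence. The average is $I(X;Y)$. ∎

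We next show that the logarithm in Theorem 3 is necessary.

**Theorem 4.** *In the basic model, for every $\kappa>0$,*
$$
\liminf_{n\to\infty}\frac1nf^*(n,\lfloor\kappa\log n\rfloor)\ge C(0)-\frac4\kappa.\tag{19}
$$
*If $P_{X|Y}$ has linearly independent columns, there is a constant $\Gamma\ge1$, depending only on $P_{X|Y}$, such that for all $n$ and all integers $k\ge0$,*
$$
f^*(n,k)\le k\,\Gamma^k\log(en|\mathcal Y|).\tag{20}
$$
*Hence, if also $C(0)>0$, a worst-case budget of order $\log n$ is necessary and sufficient for utility linear in $n$.*

*Proof.* For (19), apply Lemma 4 to blocks of length $m=\lfloor\kappa\log n\rfloor$, with $Z$ constant, $\delta=n^{-2}$ and $\phi=\prod_i1/\max_xP(y_i|x)$. Only the audited block is read. By (13), each block contributes at least $mC(0)-4\log n-O(\log\log n)$.

For (20), choose a real matrix $M$ with
$$
\sum_xM(y'|x)P_{X|Y}(x|y)=\mathbf 1\{y'=y\},\qquad\sum_yM(y|x)=1.
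$$
A left inverse $M_0$ of $P_{X|Y}$ satisfies the first condition. Adding the row vector $1-\sum_yM_0(y|\cdot)$ to one of its rows preserves that condition and enforces the second. Put $\Gamma=\max_x\sum_y|M(y|x)|$.

Let $v:\mathcal Y^n\to\mathbb R$ be 1-Lipschitz in Hamming distance, and define
$$
\tilde v(x^n)=\sum_{y^n}v(y^n)\prod_iM(y_i|x_i).
$$
Then $\mathbb E[\tilde v(X^n)|Y^n]=v(Y^n)$. If $S$ is the set of records that were read, (3) gives
$$
\mathbb E[\tilde v(X^n)|T]=\sum_{y_S}v(y_S,Y_{S^c})\prod_{i\in S}M(y_i|X_i).
$$
The weights in this sum add up to one, and their absolute values add up to at most $\Gamma^k$. Every value of $v$ in the sum is within $k$ of $v(Y^n)$. Thus the sum is within $t=k\Gamma^k$ of $v(Y^n)$.

Perfect privacy implies $\mathbb E[\tilde v(X^n)|U=u]=\mathbb E\tilde v(X^n)=\mathbb Ev(Y^n)$. Consequently,
$$
\big|\mathbb E[v(Y^n)|U=u]-\mathbb Ev(Y^n)\big|\le t
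$$
for every $u$ and every 1-Lipschitz $v$. By Kantorovich duality, $P_Y^n$ and $P_{Y^n|U=u}$ have a coupling with expected Hamming distance $s\le\min\{t,n\}$. Fano's inequality, applied to each coordinate, gives
$$
H(Y^n)-H(Y^n|U=u)\le nh(s/n)+s\log|\mathcal Y|\le s\log\frac{en|\mathcal Y|}s.
$$
The last expression is increasing for $0\le s\le n$. If $k\ge1$, then $\min\{t,n\}\ge1$, so it is at most $t\log(en|\mathcal Y|)$. If $k=0$, then $s=0$. Averaging over $u$ proves (20). ∎

Theorem 1 also applies to forms of access that are not record by record. In the last theorem, the owner of the private data summarizes it for the agent.

**Theorem 5.** *Let $P_{XY}$ have full support. Instead of using probes, let the agent receive a message $Z$ of $k_n$ bits, generated from $X^n$ alone by a possibly randomized rule. Suppose that $k_n/\log n\to\infty$ and $k_n/n\to0$. The optimal utility rate under perfect privacy, over all such rules and all mechanisms, is*
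$$
C_{\mathrm{msg}}=\min_{Q:\ Q_X=P_X,\ Q_Y=P_Y}\ \mathbb E_Q\log\frac1{P_{Y|X}(Y|X)}.
$$

*Proof.* **Converse.** We use Marton's inequality [18]: if $\mu_0$ is a product law on $n$ coordinates and $v$ is $L$-Lipschitz in Hamming distance, then
$$
|\mathbb E_\mu v-\mathbb E_{\mu_0}v|\le L\sqrt{nD(\mu\|\mu_0)}.
$$

Fix a strictly positive coupling $Q$ of $P_X$ and $P_Y$, and let $\bar Q=Q^nP_{Z|X^n}$. The laws $P$ and $\bar Q$ have the same marginals for $Y^n$ and for $Z$. Under both, $I(Y^n;Z)\le k_n$. For each possible $z$, the function $v_z(y^n)=-\log\bar Q(z|y^n)$ is Lipschitz with a constant $L$ depending only on $Q$.

Apply Marton's inequality to the two conditional laws of $Y^n$ given $Z=z$, with $\mu_0=P_Y^n$, and average over $z$. This gives
$$
\Delta:=D(P_{Y^nZ}\|\bar Q_{Y^nZ})\le\mathbb E_Pv_Z(Y^n)\le\mathbb E_{\bar Q}v_Z(Y^n)+2L\sqrt{nk_n}\le k_n+2L\sqrt{nk_n}=o(n).
$$

The law $\tilde Q=P_{Y^nZ}\bar Q_{X^n|Y^nZ}$ is feasible in the definition of $F(P_{X^nY^nZ})$, and $D(\tilde Q\|\bar Q)=\Delta$. By the chain rule, the second term of $G(\tilde Q)$ is at most $\Delta$, and $D(\tilde Q_{X^nY^n}\|Q^n)\le\Delta$. By Marton's inequality again, the first term is $n\mathbb E_Q\log(1/P_{Y|X})+O(\sqrt{n\Delta})$. Now apply Theorem 1 and take the infimum over $Q$.

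**Achievability.** Linear programming duality gives functions $s,t$ with
$$
s(x)+t(y)\le\log\frac1{P(y|x)},\qquad\mathbb Es(X)=0,\qquad\mathbb Et(Y)=C_{\mathrm{msg}}.
$$
Fix $\gamma>0$ and use blocks of length $m$, where $m/\log n\to\infty$ and $m=o(k_n)$. For each block, put
$$
B=\mathbf 1\Big\{\sum_is(X_i)\ge-m\gamma\Big\},\qquad\phi=B\,2^{\sum_it(Y_i)-m\gamma}.
$$
With $B$ as the side information, $\phi$ is admissible, and $\mathbb E\log^+\phi\ge m(C_{\mathrm{msg}}-\gamma)-o(m)$.

Apply Lemma 4 with $\delta=n^{-2}$ and one modification. If a block with $B=0$ is reached, fill that block and all later ones with uniform bits. For fixed $x^n$, this runs Lemma 4 on a fixed initial segment of the blocks, so the output remains uniform. By Hoeffding's inequality, some block has $B=0$ with probability at most $n2^{-\Omega(m)}=o(1)$. By Fano's inequality, the modification therefore changes the utility by $o(n)$.

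The owner tosses the audit coins. It sends the index and the private samples of the first block that is audited or has $B=0$, or reports that there is none. This takes $O(m+\log n)\le k_n$ bits and is all that the agent needs. By (13), the utility is at least $n(C_{\mathrm{msg}}-\gamma)-o(n)$. ∎

**Example 1 (Binary symmetric source).** Let $X$ be a uniform bit and let $Y$ be its output through a $BSC(\theta)$, where $0<\theta<1/2$. Put $\rho=1-2\theta$ and consider the basic model with $0\le\alpha\le1$.

By symmetry and concavity, $\pi\equiv\alpha$ is optimal in (18). Writing $r=1+t$ for $x=y$ and $r=1-t$ otherwise, we obtain
$$
C(\alpha)=1-\alpha\big[(1-\theta)\log(1+t)+\theta\log(1-t)\big]-(1-\alpha)\log(1+\rho t).
$$
Here $t$ is the positive root of $\rho t^2+\alpha(1-\rho^2)t-\rho=0$, and the bracketed term is omitted at $\alpha=0$. The curve runs from $\log\frac1{1-\theta}$ to $h(\theta)$ and gives the numbers quoted in Section I.

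For this source we can also resolve the logarithmic regime. In (20), we may take $\Gamma=1/\rho$. For a lower bound, use blocks of length $k$, and let the regular mode disclose the parity of the useful bits in a block. It agrees with the parity of the private bits with probability $(1+\rho^k)/2$. With probability $\delta=\rho^k/(1+\rho^k)$, audit the block and disclose the complement of the private parity. The output is then uniform given the private data.

Apply the stopping rule of Lemma 4 to $N=\lfloor\min\{n/k,\rho^{-k}/4\}\rfloor$ blocks. Each output bit equals the useful parity with probability at least $1-N\delta\ge3/4$. Fano's inequality gives $f^*(n,k)\ge(1-h(1/4))N$. Together with (20) and $f^*\le n$, this yields, for every $\kappa>0$,
$$
f^*(n,\lfloor\kappa\log n\rfloor)=n^{\min\{1,\ \kappa\log(1/\rho)\}+o(1)}.
$$
Up to subpolynomial factors, each additional private sample multiplies the utility by $1/\rho$, until the utility is nearly linear in $n$.

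## IV. Conclusion

The hidden and observable scenarios are the two ends of a trade-off between utility, leakage and access to the private data. Under an average budget of at least one sample, this trade-off has been determined in single-letter form at every leakage exponent. Under perfect privacy, the same formula holds for worst-case budgets that grow faster than $\log n$, and the logarithmic order cannot be lowered in general.

Three cases are not settled here: a budget of exactly zero when the leakage matrix has dependent columns, finite leakage exponents under a worst-case budget, and messages of positive rate.
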